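# A Leave-One-Out Proof of the Concentration Bounds in Stochastic Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kalman filter of a linear time-invariant system whose scalar sensors are sampled independently from a finite pool. Calle and Bopardikar proved that its steady-state error covariance lies, with high probability, between the solutions of two deterministic Riccati equations. Their theorem assumes positive definite noise covariances, detectability, a bound on each sensor's information relative to the mean, and sufficiently many samples. Their proof quotes the Ahlswede–Winter inequality and the convergence theorem for the Riccati recursion. We give a short proof, with the same hypotheses and constants, that quotes neither. Because each sensor contributes a matrix of rank one, Chebyshev's sum inequality for real numbers is enough to handle noncommutativity. A scalar proof of the Chernoff bound then gives both tails at once.

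## I. Introduction

Random sampling is an inexpensive way to select sensors, but it makes the error covariance of the Kalman filter random. Calle and Bopardikar [1, Theorem 3], continuing [2], bound the steady-state covariance from both sides in the semi-definite order. This is the central result of [1]. The guarantees there for heterogeneous and constrained selections build on it, and it is the baseline for the sequel [3].

The proof in [1] imports the Ahlswede–Winter (AW) inequality [4] and the Riccati convergence theorem [5], and compares filters through two lemmas and six corollaries. Shortening that comparison would leave the main difficulty untouched. When the state matrix is zero, the theorem *is* the AW inequality for rank-one summands (Remark 1).

The known proofs of that inequality treat general matrices. Ahlswede and Winter [4] and Oliveira [6] rely on the Golden–Thompson inequality. Tropp [7] relies on Lieb's concavity theorem, as does the recent survey [8]. The most elementary route we know, and the closest to ours, is that of Mackey, Jordan, Chen, Farrell and Tropp [9]. They build an exchangeable pair, derive a mean value trace inequality from the generalized Klein inequality, and bound a matrix conditional variance. This yields a differential inequality for the trace moment generating function. Also related is Boedihardjo's comparison of trace moments with scalar moments [10]. That comparison controls the upper tail, whereas an upper bound on the error covariance needs the lower tail.

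*Contributions:* Our contribution is a proof, not a new bound. It has two parts.

First, we replace the matrix tools above by one observation. For a symmetric matrix $H$, a vector $v$ with $\|v\|\le1$, and $\theta\ge0$,
$$v^Te^{H+\theta vv^T}v\le e^{\theta}\,v^Te^Hv .$$
After $H$ is shifted by a multiple of the identity, this holds term by term in the power series. Both tails then follow from a single display, (5) below. That display is modeled on the size-bias method for scalar concentration of Ghosh and Goldstein [11], in the form given by Arratia and Baxendale [12]. The trace moment generating function comes from [4], and the idea of differentiating it from [9]. We are not aware of an earlier proof of the rank-one AW inequality along this route.

Second, we compare steady states directly, by a scaling argument that also gives uniqueness. The argument is a classical device for monotone maps of cones [13]; see [14] for a recent treatment of Riccati equations in that setting. We also include a short version of the classical convergence proof [5], so that nothing is imported from Riccati theory.

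*Paper Organization:* Section II fixes the model and the hypotheses. Section III states the covariance bounds, and Section IV concludes. The Appendix proves Theorems 1–3, which are numbered as in [1].

## II. Problem Formulation

### A. Notation

The sets of symmetric, positive semi-definite (p.s.d.) and positive definite (p.d.) matrices of order $m$ are $\mathbb S^m$, $\mathbb S^m_+$ and $\mathbb S^m_{++}$. We write $X\preceq Y$ if $Y-X$ is p.s.d., and $X\prec Y$ if it is p.d. Besides the spectral theorem, we use three textbook facts:

- If $X\preceq Y$, each ordered eigenvalue of $X$ is at most the corresponding eigenvalue of $Y$.
- Inversion reverses both $\preceq$ and $\prec$ on $\mathbb S^m_{++}$.
- A bounded monotone sequence in $\mathbb S^m$ converges.

A pair $(A,C)$ is *detectable* if $A-GC$ has spectral radius less than one for some matrix $G$. In that case $(A,TC)$ is detectable for every invertible $T$.

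### B. System Model

A pool contains $n_c$ sensors. Sensor $j$ measures the scalar $c_j^Tx$, where $c_j\in\mathbb R^m$, with noise variance $\sigma_j^2>0$. A selection $\mathcal S=(\mathcal S_1,\dots,\mathcal S_{n_s})$ is a list of sensor indices, with repetitions allowed. It defines the system
$$x_{(t+1)}=Ax_{(t)}+w_{(t)},\qquad y_{(t)}=C_{\mathcal S}x_{(t)}+\eta_{(t)},$$
where the $i$-th row of $C_{\mathcal S}$ is $c_{\mathcal S_i}^T$. The noises are white and mutually uncorrelated, with covariances $Q$ and $R_{\mathcal S}=\operatorname{diag}(\sigma^2_{\mathcal S_1},\dots,\sigma^2_{\mathcal S_{n_s}})$.

**Assumption 1.** $Q\succ0$.

### C. Kalman Filter

For $X,\Theta\in\mathbb S^m_+$, set
$$f(X,\Theta):=\big((AXA^T+Q)^{-1}+\Theta\big)^{-1}\in\mathbb S^m_{++}.$$
This is the function $f_2$ of [1]. It is continuous, nondecreasing in $X$, and nonincreasing in $\Theta$. The filtered error covariance obeys $P_{\mathcal S,(t+1)}=f(P_{\mathcal S,(t)},\Theta_{\mathcal S})$, where
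$$\Theta_{\mathcal S}:=C_{\mathcal S}^TR_{\mathcal S}^{-1}C_{\mathcal S}=\sum_{i=1}^{n_s}z_iz_i^T,\qquad z_i:=c_{\mathcal S_i}/\sigma_{\mathcal S_i}.$$

### D. Sampling Policy

The indices $\mathcal S_i$ are drawn independently from one distribution on the pool. Such a selection is called *homogeneous*. Let $Z:=z_1z_1^T$. Its mean $\mathbb E[Z]$ may be singular.

**Assumption 2.** The scalars $\rho\ge1$ and $\epsilon,\delta\in(0,1)$ satisfy
$$Z\preceq\rho\,\mathbb E[Z]\ \text{ almost surely},\qquad \frac{\epsilon^2}{\rho}=\frac4{n_s}\log\frac{2m}{\delta}.\tag{1}$$

Assumptions 1 and 2 are those of [1] and hold throughout.

### E. Concentration Bounds

Define
$$\Theta_\pm:=(1\pm\epsilon)\,n_s\,\mathbb E[Z],\qquad \mathcal E:=\{\Theta_-\preceq\Theta_{\mathcal S}\preceq\Theta_+\}.$$
The following is the case of the AW inequality that [1] uses. We prove it in Appendix A.

**Theorem 1.** $\mathbb P[\mathcal E]\ge1-\delta$.

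### F. Problem Statement

**Problem 1.** Prove the covariance bounds of [1], with their hypotheses and constants, from elementary linear algebra and Markov's inequality.

## III. Main Results

### A. Homogeneous Sensor Selection

The first bound concerns a single measurement update.

**Theorem 2** ([1, Theorem 2])**.** Let $\Sigma_{(t)}\succ0$ be the predicted error covariance at time $t$, and let $P_{\mathcal S,(t)}=(\Sigma_{(t)}^{-1}+\Theta_{\mathcal S})^{-1}$. With probability at least $1-\delta$,
$$(\Sigma_{(t)}^{-1}+\Theta_+)^{-1}\preceq P_{\mathcal S,(t)}\preceq(\Sigma_{(t)}^{-1}+\Theta_-)^{-1}.$$

The main theorem concerns the steady state.

**Theorem 3** ([1, Theorem 3])**.** Suppose that $(A,\mathbb E[Z]^{1/2})$ is detectable, and that $(A,C_{\mathcal S})$ is detectable for every selection $\mathcal S$. Then the maps $f(\cdot,\Theta_+)$, $f(\cdot,\Theta_{\mathcal S})$ and $f(\cdot,\Theta_-)$ have unique p.d. fixed points $L_S$, $P_{\mathcal S}$ and $U_S$, respectively. The iterates of each map converge to its fixed point from every p.s.d. initial value, and
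$$\mathbb P[\,L_S\preceq P_{\mathcal S}\preceq U_S\,]\ge1-\delta.\tag{2}$$

**Remark 1.** If $A=0$, detectability is automatic and the fixed point of $f(\cdot,\Theta)$ is $(Q^{-1}+\Theta)^{-1}$. The event in (2) is then exactly $\mathcal E$. Thus Theorem 3 contains Theorem 1, which is why we prove Theorem 1 rather than cite it.

The two extensions in [1] follow quickly. Neither is used in the Appendix.

### B. Heterogeneous Sensor Selection

**Corollary 1** ([1, Corollary 1])**.** Merge $K$ independent homogeneous selections. Suppose each satisfies the hypotheses of Theorem 3 with its own pool and parameters, marked by a superscript $(i)$. Let $L_H$, $P_{\mathcal H}$ and $U_H$ be the steady states for $\sum_i\Theta_+^{(i)}$, $\sum_i\Theta_{\mathcal S^{(i)}}$ and $\sum_i\Theta_-^{(i)}$. Then
$$\mathbb P[\,L_H\preceq P_{\mathcal H}\preceq U_H\,]\ge\prod_{i=1}^K(1-\delta^{(i)}).$$

*Proof.* Appending rows to $C$ preserves detectability, so the steady states exist by Lemma 3 of the Appendix. By independence and Theorem 1, all the events $\mathcal E^{(i)}$ occur with at least the stated probability. Add their inequalities and apply Lemma 2. ∎

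### C. Constrained Sensor Selection

Let $I_j$ count the draws of sensor $j$. Given limits $k_j$, let $\mathcal K$ be the event that $I_j\le k_j$ for all $j$, and put $\alpha:=1-\sum_j\mathbb P[I_j>k_j]$.

**Corollary 2** ([1, Theorems 4 and 5])**.** Under the hypotheses of Theorem 3, let $\mathcal A$ be the event in (2). Then $\mathbb P[\mathcal A\cap\mathcal K]\ge\alpha-\delta$. If $\alpha>0$, then $\mathbb P[\mathcal A\mid\mathcal K]\ge1-\delta/\alpha$, and resampling until $\mathcal K$ occurs takes at most $1/\alpha$ attempts on average.

*Proof.* The union bound gives $\mathbb P[\mathcal K]\ge\alpha$, and (2) gives $\mathbb P[\mathcal A^c\cap\mathcal K]\le\delta$. Both probability bounds follow. The number of attempts is geometric with mean $1/\mathbb P[\mathcal K]$. ∎

## IV. Conclusion

The covariance bounds of [1] rest on two elementary inequalities. Replacing $vv^T$ by the identity can only increase $v^Te^{H+\theta vv^T}v$ when $\theta\ge0$ and $\|v\|\le1$, which gives concentration. The Riccati map grows strictly less than linearly along rays when $Q\succ0$, which orders the steady states. The first step is applied to independent draws, so adapting it to dependent sampling policies is a natural next question.

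## Appendix

### A. Proof of Theorem 1

We begin with the observation from the Introduction.

**Lemma 1.** Let $H$ be symmetric and $\|v\|\le1$. For $\theta\ge0$,
$$v^Te^{H+\theta vv^T}v\le e^\theta\,v^Te^Hv.\tag{3}$$
For $\theta\le0$, the reverse inequality holds.

*Proof.* Let $\theta\ge0$. Adding a multiple of $I$ to $H$ multiplies both sides by the same positive number, so we may assume $H\succeq0$. For integers $a\ge0$, write
$$h_a:=v^TH^av=\sum_iq_i\lambda_i^a,$$
where $\lambda_i\ge0$ are the eigenvalues of $H$ and $q_i\ge0$ are the squared coordinates of $v$ in an orthonormal eigenbasis. Chebyshev's sum inequality reads
$$h_0h_{a+b}-h_ah_b=\tfrac12\sum_{i,j}q_iq_j(\lambda_i^a-\lambda_j^a)(\lambda_i^b-\lambda_j^b)\ge0 .$$
Since $h_0\le1$, we get $h_ah_b\le h_{a+b}$.

Now expand $v^T(H+\theta vv^T)^kv$ into $2^k$ terms. Each has the form
$$\theta^\ell\,v^TH^{a_0}(vv^T)H^{a_1}\cdots(vv^T)H^{a_\ell}v=\theta^\ell h_{a_0}\cdots h_{a_\ell}\le\theta^\ell h_{a_0+\dots+a_\ell}.$$
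The right side is the same term with every $vv^T$ replaced by $I$. Hence
$$v^T(H+\theta vv^T)^kv\le v^T(H+\theta I)^kv .$$
Dividing by $k!$ and summing over $k$ gives (3). For $\theta\le0$, apply (3) to the matrix $H+\theta vv^T$ and the scalar $-\theta$. ∎

First, we normalize. Let $r\le m$ be the rank of $\mathbb E[Z]$. If $r=0$, then $\Theta_{\mathcal S}=\Theta_\pm=0$ almost surely and we are done. Otherwise write $\rho\,\mathbb E[Z]=WW^T$, with $W\in\mathbb R^{m\times r}$ of rank $r$. By (1), $z_iz_i^T\preceq WW^T$ almost surely. So $z_i$ is orthogonal to $\ker W^T$, and $z_i=Wv_i$ for a unique $v_i\in\mathbb R^r$. The $v_i$ are independent. Applying a left inverse of $W$ on both sides gives
$$\|v_i\|\le1,\qquad\mathbb E[v_iv_i^T]=I_r/\rho.\tag{4}$$
Put $Y:=\sum_iv_iv_i^T$ and $\mu:=n_s/\rho$. Then $\Theta_{\mathcal S}=WYW^T$ and $\Theta_\pm=(1\pm\epsilon)\mu WW^T$. Thus $\mathcal E$ occurs whenever every eigenvalue of $Y$ is within $\epsilon\mu$ of $\mu$.

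Next, we leave one sensor out. Let $Y_i:=Y-v_iv_i^T$ and $\varphi(\theta):=\mathbb E\operatorname{tr}e^{\theta Y}$. This expectation is a finite sum, so $\varphi'(\theta)=\mathbb E\operatorname{tr}(Ye^{\theta Y})$. For $\theta\ge0$,
$$\varphi'(\theta)=\sum_i\mathbb E\big[v_i^Te^{\theta Y}v_i\big]\overset{(a)}{\le}e^\theta\sum_i\mathbb E\big[v_i^Te^{\theta Y_i}v_i\big]\overset{(b)}{=}\frac{e^\theta}{\rho}\sum_i\mathbb E\operatorname{tr}e^{\theta Y_i}\overset{(c)}{\le}\mu e^\theta\varphi(\theta).\tag{5}$$
Step (a) is Lemma 1 with $H=\theta Y_i$. Step (b) uses (4) and the independence of $v_i$ and $Y_i$. Step (c) compares the eigenvalues of $Y_i\preceq Y$.

For $\theta\le0$, both (a) and (c) reverse. In either case, integrating $\varphi'/\varphi$ from $0$ to $\theta$ and using $\varphi(0)=r\le m$ gives
$$\varphi(\theta)\le m\exp\big(\mu(e^\theta-1)\big).$$
For $|\theta|\le1$ we have $e^\theta-1\le\theta+\theta^2$, and therefore
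$$\mathbb E\operatorname{tr}e^{\theta(Y-\mu I)}\le m\,e^{\mu\theta^2}.\tag{6}$$

Finally, fix a sign and take $\theta=\pm\epsilon/2$. If an eigenvalue $\lambda$ of $Y$ satisfies $\pm(\lambda-\mu)>\epsilon\mu$, then the trace in (6) exceeds $e^{\mu\epsilon^2/2}$. By Markov's inequality and (1), this has probability at most $me^{-\mu\epsilon^2/4}=\delta/2$. Adding the bounds for the two signs proves the theorem. ∎

**Remark 2.** Rank one is all that [1] needs, but the method is not limited to it. For $0\preceq X\preceq I$, put $g(\theta):=\operatorname{tr}(Xe^{H+\theta X})$. In an eigenbasis of $H+\theta X$, with eigenvalues $\lambda_i$, Duhamel's formula and the convexity of the exponential give
$$g'(\theta)=\sum_{i,j}X_{ij}^2\int_0^1e^{s\lambda_i+(1-s)\lambda_j}\,ds\le\operatorname{tr}(X^2e^{H+\theta X})\le g(\theta).$$
The first inequality is a standard Hessian estimate; compare [15]. So $e^{-\theta}g(\theta)$ is nonincreasing, which is Lemma 1 with $X$ in place of $vv^T$. The computation (5) then applies to summands of any rank.

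### B. Proof of Theorem 2

On the event $\mathcal E$, add $\Sigma_{(t)}^{-1}$ to each member of $\Theta_-\preceq\Theta_{\mathcal S}\preceq\Theta_+$ and invert. Theorem 1 gives the probability. ∎

### C. Proof of Theorem 3

First, we record how $f$ scales. For $s>1$, Assumption 1 gives $A(sX)A^T+Q\prec s(AXA^T+Q)$. Invert this, add $\Theta\succeq\Theta/s$, and invert again. The result is
$$f(sX,\Theta)\prec s\,f(X,\Theta)\qquad\text{for all } s>1 \text{ and } X,\Theta\in\mathbb S^m_+.\tag{7}$$

**Lemma 2.** Let $\Theta\succeq\Theta'\succeq0$. If $P,P'\in\mathbb S^m_+$ satisfy $P=f(P,\Theta)$ and $P'=f(P',\Theta')$, then $P\preceq P'$. In particular, $f(\cdot,\Theta)$ has at most one fixed point.

*Proof.* Values of $f$ are p.d., so there is a least $s>0$ with $P\preceq sP'$. If $s>1$, monotonicity and (7) give
$$P=f(P,\Theta)\preceq f(sP',\Theta')\prec sP',$$
which contradicts the minimality of $s$. Hence $s\le1$. Uniqueness follows by taking $\Theta'=\Theta$ and exchanging $P$ and $P'$. ∎

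Next, we show that the steady states exist. This is the classical fact that [1] quotes from [5].

**Lemma 3.** If $(A,C)$ is detectable, then $F:=f(\cdot,C^TC)$ has a fixed point $P\succ0$, and $F^t(X)\to P$ for every $X\in\mathbb S^m_+$.

*Proof.* The iterates $X_t:=F^t(0)$ are nondecreasing, because $X_1\succeq X_0$ and $F$ is monotone. To bound them, choose $G$ so that $B:=A-GC$ has spectral radius less than one. Put
$$\Sigma_t:=AX_tA^T+Q,\qquad M:=\begin{bmatrix}\Sigma_t^{-1/2}\\ C\end{bmatrix},\qquad N:=\begin{bmatrix}B\Sigma_t^{1/2}&G\end{bmatrix}.$$
Then $A=NM$ and $X_{t+1}=(M^TM)^{-1}$. Since $M(M^TM)^{-1}M^T$ is an orthogonal projection, $AX_{t+1}A^T\preceq NN^T$. Equivalently,
$$\Sigma_{t+1}\preceq B\Sigma_tB^T+GG^T+Q.$$
Induction from $\Sigma_0=Q$ gives
$$X_{t+1}\preceq\Sigma_t\preceq\sum_{j\ge0}B^j(GG^T+Q)(B^T)^j,$$
and the series converges. So $X_t$ tends to a limit $P$, and continuity gives $P=F(P)\succ0$.

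Given $X\succeq0$, choose $s>1$ with $X\preceq sP$. By (7), $F(sP)\preceq sP$. Hence $F^t(sP)$ decreases to a fixed point, which is $P$ by Lemma 2. The inequalities $F^t(0)\preceq F^t(X)\preceq F^t(sP)$ now give $F^t(X)\to P$. ∎

Finally, apply Lemma 3 with $C=R_{\mathcal S}^{-1/2}C_{\mathcal S}$ and with $C=\sqrt{(1\pm\epsilon)n_s}\;\mathbb E[Z]^{1/2}$. These pairs are detectable by hypothesis. So $P_{\mathcal S}$, $L_S$ and $U_S$ exist and are the limits of their recursions, and Lemma 2 shows that they are unique. On the event $\mathcal E$, Lemma 2 gives $L_S\preceq P_{\mathcal S}\preceq U_S$. Theorem 1 then yields (2). ∎
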